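# A Short Proof of the ε-Nash Property for Target-Based Ranking Quantilized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-based ranking game of Foguen Tchuendom, Firoozi and Breton, $N$ identical agents have scalar linear dynamics, Gaussian initial states and independent noises. Each agent pays a quadratic cost for its effort and for the distance from its terminal state to the sample $\alpha$-quantile. Their main theorem states that the mean-field strategies form an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal O(N^{-1/2})$.

We give a short, self-contained proof. It rests on the observation that an agent's cost in the $N$-player game is convex in its own control, even though that control moves the sample quantile. A tangent-line inequality and a completed square then bound the gain from every admissible deviation. The bound is explicit and holds for all $N\ge1$ and $\alpha\in(0,1)$. For fixed $\alpha$ it is of order $1/N$, the square of the known rate. This order is exact when the initial variance is positive and, as in the original game, a deviating agent may observe the other agents.

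## 1. Introduction

Mean-field game (MFG) theory replaces a game among many weakly interacting agents by a control problem for one agent, coupled with a consistency condition [2–4]. The replacement is justified by an $\epsilon$-Nash theorem, which says that no agent in the finite game gains much by abandoning the limiting strategy.

In quantilized MFGs, agents interact through a quantile of the population's distribution [5, 6]. Related models reward agents according to their rank [7, 8]. Foguen Tchuendom, Firoozi and Breton [1] introduced a quantilized ranking game motivated by the selection of start-ups for venture funding. For its target-based formulation, they solve the limiting problem and prove the $\epsilon$-Nash property [1, Theorem 3.3] with error $\mathcal O(\rho_N^\alpha)$, where

$$
\rho_N^\alpha:=\frac{\sqrt{\alpha(1-\alpha)}}{\sqrt N\,p}
\tag{1.1}
$$

and $p$ is the density of the limiting terminal state at its $\alpha$-quantile.

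The proof in [1], the only earlier one known to us, compares the $N$-player cost with the limiting cost twice: once at the candidate strategy and once at a deviation. The second comparison needs a reduction to profitable deviations and a priori moment bounds on the deviating control and state. It also needs an estimate of the perturbed sample quantile, obtained through empirical distribution functions and the shifted levels $\alpha\pm2/N$. Both comparisons rely on a quoted $L^2$ estimate for sample quantiles.

We work directly with the $N$-player cost. When the other agents' states are fixed, the sample quantile is the projection of an agent's own state onto an interval. The terminal cost is therefore a squared distance to an interval, which is convex. We may replace it by its tangent at the candidate strategy, and the perturbed quantile never has to be estimated.

The individual tools are classical. The projection property of order statistics is familiar from median voting rules [9], and the derivative of a squared distance from convex analysis [10]. Bounding the optimality gap of a strongly convex function by its squared gradient goes back to Polyak [11]. For linear-quadratic games coupled through the empirical mean, expanding the cost around the candidate strategy is standard (see, e.g., [12]). Nash errors of order $1/N$ were obtained for linear-quadratic games by Huang and Yang [13], and in an entropy-regularized setting by Liu [14]. Our quantile estimate combines log-concavity with Rényi's representation [15], following the method of Boucheron and Thomas [16]. No result from these works, or from [1], is assumed below.

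This paper makes the following contributions.

- We prove [1, Theorem 3.3] under its original assumptions and against its full class of deviations. The proof uses no a priori bound on deviations, no comparison with the limiting cost, and no asymptotic theory of sample quantiles.
- The proof gives an explicit error for every $N$, which is $\mathcal O((\rho_N^\alpha)^2)$ for fixed $\alpha$. When the initial variance is positive, we give a matching lower bound of order $1/N$.
- The identity behind the proof also recovers the solution of the limiting problem [1, Theorem 3.1] in a few lines.

Section 2 recalls the model. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Ranking Quantilized Mean-Field Games

### 2.1. $N$-Player Game Model

Fix $\alpha\in(0,1)$, positive constants $T,b,\sigma,r,\lambda$, and a deterministic integrable function $\gamma$ on $[0,T]$. The state of agent $i\in\{1,\dots,N\}$ satisfies

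$$
dx_t^i=(\gamma_t+bu_t^i)\,dt+\sigma\,dw_t^i,\qquad x_0^i=\xi^i\sim\mathcal N(m_0,\nu^2),
\tag{2.1}
$$

where $\nu\ge0$, and the initial states and standard Wiener processes are all independent. Let $\mathcal F^{[N]}$ be the filtration that they generate together. The admissible set $\mathcal U^{[N]}$ consists of the measurable $\mathcal F^{[N]}$-adapted controls with $\mathbb E\int_0^Tu_t^2\,dt<\infty$.

The sample quantile $q_T^{\alpha,[N]}$ is the least terminal state at which the empirical distribution function is at least $\alpha$. Equivalently, it is the $k$-th smallest of $x_T^1,\dots,x_T^N$, where

$$
k:=\lceil\alpha N\rceil .
$$

In the target-based formulation, agent $i$ minimizes

$$
J_i^{[N]}(u^i,u^{-i})=\mathbb E\left[\frac r2\int_0^T(u_t^i)^2\,dt+\frac\lambda2\Big(x_T^i-q_T^{\alpha,[N]}\Big)^2\right].
\tag{2.2}
$$

This cost is finite for admissible controls, since $|q_T^{\alpha,[N]}|\le\sum_j|x_T^j|$. Throughout, we write

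$$
c:=b^2/r,\qquad \kappa:=\lambda cT,\qquad \mathcal X_\alpha:=\Phi^{-1}(\alpha),
$$

where $\Phi$ is the standard normal distribution function.

### 2.2. Limiting Model

In the limiting model, a representative agent follows (2.1) with a square-integrable control adapted to its own initial state and noise. Given a deterministic path $q^\alpha$, it minimizes the cost $J$ obtained from (2.2) by replacing the sample quantile with $q_T^\alpha$. A solution of the limiting problem is a path $q^\alpha$ together with an optimal control whose state has $\alpha$-quantile $q_t^\alpha$ at every time $t$.

## 3. Target-Based Formulation

### 3.1. Limiting Strategies

The strategies of [1] are defined through the forward-backward system

$$
\begin{aligned}
\dot\eta_t&=c\eta_t^2, & \eta_T&=\lambda,\\
\dot\pi_t&=c\pi_t^2+2c\eta_t\pi_t, & \pi_T&=-\lambda,\\
\dot v_t&=\sigma^2-2c\eta_tv_t, & v_0&=\nu^2,\\
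\dot\phi_t^\alpha&=-\frac{\sigma^2\mathcal X_\alpha}{2\sqrt{v_t}}\,\pi_t, & \phi_T^\alpha&=0,\\
\dot{\bar q}_t^\alpha&=\gamma_t-c\phi_t^\alpha+\frac{\sigma^2\mathcal X_\alpha}{2\sqrt{v_t}},\qquad & \bar q_0^\alpha&=m_0+\nu\mathcal X_\alpha .
\end{aligned}
\tag{3.1}
$$

This system has exactly one absolutely continuous solution. Indeed, $\eta$ and $\eta+\pi$ both solve $\dot z=cz^2$, with terminal values $\lambda$ and $0$, and $\frac{d}{dt}(\eta_t^2v_t)=\sigma^2\eta_t^2$. Hence

$$
\eta_t=-\pi_t=\frac{\lambda}{1+\lambda c(T-t)},\qquad
\eta_t^2v_t=\eta_0^2\nu^2+\sigma^2\int_0^t\eta_s^2\,ds .
\tag{3.2}
$$

In particular, $v_t$ is at least a positive multiple of $t$. So $v^{-1/2}$ is integrable, and $\phi^\alpha$ and $\bar q^\alpha$ follow by integration.

The strategy of agent $i$ is the feedback

$$
u_t^{i,*}=-\frac br\,y_t^i,\qquad y_t^i:=\eta_tx_t^{i,*}+\pi_t\bar q_t^\alpha+\phi_t^\alpha,
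\tag{3.3}
$$

where $x^{i,*}$ is the resulting solution of (2.1). We need two facts about it.

**Proposition 3.1.**

(a) *The states $x_t^{1,*},\dots,x_t^{N,*}$ are independent and Gaussian, with variance $v_t$ and $\alpha$-quantile $\bar q_t^\alpha$.*

(b) *The control $u^{i,*}$ is admissible. For $u\in\mathcal U^{[N]}$, put $h:=u-u^{i,*}$ and $D:=b\int_0^Th_t\,dt$, so that $u$ leads to the terminal state $x_T^{i,*}+D$. Then*

$$
\frac r2\,\mathbb E\int_0^T\big(u_t^2-(u_t^{i,*})^2\big)\,dt
=\frac r2\,\mathbb E\int_0^Th_t^2\,dt-\lambda\,\mathbb E\big[(x_T^{i,*}-\bar q_T^\alpha)D\big].
\tag{3.4}
$$

*Proof.* Since $\pi=-\eta$, equations (2.1), (3.1) and (3.3) give

$$
d(x_t^{i,*}-\bar q_t^\alpha)=-\Big[c\eta_t(x_t^{i,*}-\bar q_t^\alpha)+\frac{\sigma^2\mathcal X_\alpha}{2\sqrt{v_t}}\Big]dt+\sigma\,dw_t^i .
$$

By the product rule and (3.1), both $\eta_t(x_t^{i,*}-\bar q_t^\alpha+\mathcal X_\alpha\sqrt{v_t})$ and $y_t^i=\eta_t(x_t^{i,*}-\bar q_t^\alpha)+\phi_t^\alpha$ have differential $\sigma\eta_t\,dw_t^i$.

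For the first process, this means that

$$
x_t^{i,*}=\bar q_t^\alpha-\mathcal X_\alpha\sqrt{v_t}+\frac1{\eta_t}\Big(\eta_0(\xi^i-m_0)+\sigma\int_0^t\eta_s\,dw_s^i\Big).
\tag{3.5}
$$

Together with (3.2), this proves (a).

For the second, it means that $y^i$ is a square-integrable $\mathcal F^{[N]}$-martingale, so $u^{i,*}$ is admissible. As $h$ is adapted,

$$
r\,\mathbb E\int_0^Tu_t^{i,*}h_t\,dt=-b\int_0^T\mathbb E[y_t^ih_t]\,dt=-\mathbb E[y_T^iD].
$$

Now $y_T^i=\lambda(x_T^{i,*}-\bar q_T^\alpha)$, and expanding $(u^{i,*}+h)^2$ gives (3.4). ∎

We also record the Cauchy–Schwarz inequality in the form

$$
\frac r2\int_0^Th_t^2\,dt\ \ge\ \frac{r}{2b^2T}D^2=\frac{\lambda}{2\kappa}D^2,
\tag{3.6}
$$

with equality exactly when $h$ is almost everywhere constant in time.

The next proposition recovers [1, Theorem 3.1]. It is not needed for the $\epsilon$-Nash property.

**Proposition 3.2.** *The path $\bar q^\alpha$ and the feedback (3.3) form the unique solution of the limiting problem.*

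*Proof.* Drop the index $i$ and fix a path with $q_T^\alpha=\bar q_T^\alpha+\delta$. By (3.4),

$$
J(u)-J(u^*)=\mathbb E\Big[\frac r2\int_0^Th_t^2\,dt+\frac\lambda2D^2-\lambda\delta D\Big].
$$

By (3.6), the unique minimizer is the constant $h$ for which $D=\kappa\delta/(1+\kappa)$. By Proposition 3.1(a), the optimal terminal state then has $\alpha$-quantile $\bar q_T^\alpha+\kappa\delta/(1+\kappa)$. This equals $q_T^\alpha$ if and only if $\delta=0$. In that case the optimal control is $u^*$, whose quantile path is $\bar q^\alpha$. ∎

### 3.2. ε-Nash Property

Let $q^*$ be the sample quantile when every agent uses (3.3), and set

$$
\Delta:=q^*-\bar q_T^\alpha .
$$

By Proposition 3.1(a), the density of $x_T^{i,*}$ at $\bar q_T^\alpha$ is $p=(2\pi v_T)^{-1/2}e^{-\mathcal X_\alpha^2/2}$.

**Theorem 3.3.** *In the game (2.1)–(2.2), for every $N\ge1$, $\alpha\in(0,1)$ and $i\in\{1,\dots,N\}$, the strategies (3.3) satisfy*

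$$
J_i^{[N]}(u^{i,*},u^{-i,*})-\epsilon_N^\alpha\ \le\ \inf_{u\in\mathcal U^{[N]}}J_i^{[N]}(u,u^{-i,*})\ \le\ J_i^{[N]}(u^{i,*},u^{-i,*}),
\tag{3.7}
$$

*where*

$$
\epsilon_N^\alpha:=\frac{\lambda\kappa}{2}\,\mathbb E[\Delta^2]\ \le\ \frac{\lambda\kappa}{p^2}\left(\frac{\alpha(1-\alpha)}N+\frac2{N^2}\right).
\tag{3.8}
$$

*In particular, for fixed $\alpha$ and model parameters, $\epsilon_N^\alpha=\mathcal O((\rho_N^\alpha)^2)$ as $N\to\infty$, and a fortiori*

$$
\epsilon_N^\alpha=\mathcal O(\rho_N^\alpha)=\mathcal O\left(\sqrt{\frac{\alpha(1-\alpha)}N}\,\sqrt{2\pi v_T}\;e^{\mathcal X_\alpha^2/2}\right).
$$

*Proof.* The right inequality in (3.7) holds because $u^{i,*}$ is admissible. Steps (i) and (ii) prove the left inequality, and step (iii) proves (3.8).

*(i) Convexity of the Terminal Cost:* A deviation by agent $i$ does not affect the other agents' states. Order their terminal values as $a_1\le\dots\le a_{N-1}$, and put $a_0=-\infty$ and $a_N=+\infty$. If agent $i$ ends at $x$, the sample quantile is

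$$
P(x)=\min\{\max\{x,a_{k-1}\},a_k\}.
$$

The function

$$
G(x):=\tfrac12\big(x-P(x)\big)^2=\tfrac12(a_{k-1}-x)_+^2+\tfrac12(x-a_k)_+^2
$$

is convex and differentiable, with $G'(x)=x-P(x)$. Since $P(x_T^{i,*})=q^*$, we have, for every outcome and every real $D$,

$$
G(x_T^{i,*}+D)-G(x_T^{i,*})\ \ge\ (x_T^{i,*}-q^*)\,D .
\tag{3.9}
$$

*(ii) Completion of the Square:* Let $u\in\mathcal U^{[N]}$, with $h$ and $D$ as in Proposition 3.1. Add $\lambda$ times the expectation of (3.9) to (3.4). The terms $x_T^{i,*}D$ cancel, and (3.6) gives

$$
J_i^{[N]}(u,u^{-i,*})-J_i^{[N]}(u^{i,*},u^{-i,*})
\ \ge\ \lambda\,\mathbb E\Big[\frac{D^2}{2\kappa}-\Delta D\Big]
\ \ge\ -\frac{\lambda\kappa}2\,\mathbb E[\Delta^2].
\tag{3.10}
$$

The last inequality is $(D-\kappa\Delta)^2\ge0$. This proves (3.7).

*(iii) Mean-Square Error of the Sample Quantile:* Let $F$ be the Gaussian distribution function of $x_T^{i,*}$, so that $F(\bar q_T^\alpha)=\alpha$ and $F'(\bar q_T^\alpha)=p$. The ratio $\Phi(z)/\Phi'(z)=\int_0^\infty e^{zs-s^2/2}\,ds$ increases with $z$. Hence $\log F$ is concave, and by symmetry so is $\log(1-F)$. Both functions lie below their tangents at $\bar q_T^\alpha$. With $U:=F(q^*)$, this gives

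$$
\alpha\log\frac U\alpha\ \le\ p\,\Delta\ \le\ -(1-\alpha)\log\frac{1-U}{1-\alpha}.
\tag{3.11}
$$

The variable $U$ is the $k$-th smallest of $N$ independent uniform variables, so its density is proportional to $t^{k-1}(1-t)^{N-k}$. The beta integral gives $\mathbb E[U^s]=\prod_{j=k}^N\frac{j}{j+s}$ for $s\ge0$. Thus $-\log U$ has the law of a sum of independent exponential variables with rates $k,\dots,N$, which is Rényi's representation. Using only $1\le k\le N$ and $\alpha N\le k\le\alpha N+1$, we obtain

$$
\operatorname{Var}(\log U)=\sum_{j=k}^N\frac1{j^2}\le\frac1{k^2}+\frac1k-\frac1N\le\frac1{(\alpha N)^2}+\frac{1-\alpha}{\alpha N}
$$

and

$$
\Big|\mathbb E\log\frac U\alpha\Big|=\bigg|\log\frac k{\alpha N}-\Big(\sum_{j=k}^N\frac1j-\log\frac Nk\Big)\bigg|\le\frac1{\alpha N}.
$$

For the last bound, $\log\frac k{\alpha N}$ lies in $[0,\frac1{\alpha N}]$, and comparison with $\int_k^Ndt/t$ places the term in parentheses in $[0,\frac1k]\subseteq[0,\frac1{\alpha N}]$.

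The left member of (3.11) therefore has second moment at most $\alpha(1-\alpha)/N+2/N^2$. So does the right member, by the same computation with $(U,k,\alpha)$ replaced by $(1-U,\,N+1-k,\,1-\alpha)$; this substitution preserves the two conditions on $k$. Finally, $p^2\Delta^2$ is at most the sum of the squares of these two members, which proves (3.8). ∎

The constants are uniform in $\alpha$ over the range $N\alpha(1-\alpha)\ge1$. In that range, the monotonicity of $\Phi/\Phi'$ gives $\rho_N^\alpha\le\min\{\alpha,1-\alpha\}/p\le\sqrt{\pi v_T/2}$, and (3.8) yields

$$
\epsilon_N^\alpha\ \le\ 3\lambda\kappa\,(\rho_N^\alpha)^2\ \le\ 3\lambda\kappa\sqrt{\pi v_T/2}\;\rho_N^\alpha .
$$

Here $v_T=\nu^2/(1+\kappa)^2+\sigma^2T/(1+\kappa)$ by (3.2), which does not depend on $\alpha$.

### 3.3. Sharpness of the Rate

The following complement shows that the order $1/N$ cannot be improved for these strategies when $\nu>0$.

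**Proposition 3.4.** *For every $N\ge1$, $\alpha\in(0,1)$ and $i\in\{1,\dots,N\}$,*

$$
J_i^{[N]}(u^{i,*},u^{-i,*})-\inf_{u\in\mathcal U^{[N]}}J_i^{[N]}(u,u^{-i,*})\ \ge\ \frac{\lambda\kappa\,\nu^2}{2(1+\kappa)^3N}.
$$

*Proof.* Let $S:=\frac1{(1+\kappa)N}\sum_{j=1}^N(\xi^j-m_0)$. Since $\eta_0/\eta_T=1/(1+\kappa)$, formula (3.5) shows that

$$
\operatorname{Cov}(x_T^{j,*},S)=\frac{\nu^2}{(1+\kappa)^2N}=\mathbb E[S^2]\qquad\text{for every }j.
$$

By joint normality, the vector $(x_T^{j,*}-S)_{j\le N}$ is independent of $S$. So is its $k$-th smallest coordinate $q^*-S$. As $S$ is centered, it follows that $\mathbb E[\Delta S]=\mathbb E[S^2]$.

Take $D=\kappa S/(1+\kappa)$ and $u=u^{i,*}+D/(bT)$. This control is admissible because $S$ is $\mathcal F_0^{[N]}$-measurable, and it gives equality in (3.6). Since $G'$ is $1$-Lipschitz, the left side of (3.9) exceeds the right side by at most $D^2/2$. The computation in step (ii) now gives

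$$
J_i^{[N]}(u,u^{-i,*})-J_i^{[N]}(u^{i,*},u^{-i,*})
\le\lambda\,\mathbb E\Big[\frac{1+\kappa}{2\kappa}D^2-\Delta D\Big]
=-\frac{\lambda\kappa}{2(1+\kappa)}\,\mathbb E[S^2].
$$

Substituting the value of $\mathbb E[S^2]$ completes the proof. ∎

## 4. Discussion and Concluding Remarks

The limiting strategy balances the marginal cost of effort against the marginal terminal cost $\lambda(x_T^{i,*}-\bar q_T^\alpha)$. In the $N$-player game, the marginal terminal cost is exactly $\lambda(x_T^{i,*}-q^*)$, even after the agent's influence on the quantile is taken into account. The two differ by $\lambda\Delta$, and convexity limits the gain from a deviation to a multiple of $\mathbb E[\Delta^2]$. Bounding the cost differences separately by the Cauchy–Schwarz inequality, as in [1], gives the square root of this quantity.

We have treated only the target-based formulation. The existence, uniqueness and $\epsilon$-Nash questions raised in [1] for the threshold-based formulation are not addressed here. The deviation in Proposition 3.4 uses the other agents' initial states, as $\mathcal U^{[N]}$ permits. We make no claim of sharpness for deviations based only on an agent's own information.
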